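# How Many Splits? The Detection Boundary of Multiple Data Splitting for Sparse Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple data splitting combines p-values computed on many subsamples of one data set. We determine how much power this can recover, and how many splits it takes, in the moderately sparse normal means problem. The observations are $p$-variate normal with identity covariance. Under the alternative, $p^{1-\beta}$ of the means equal $\sqrt{2r\log p/n}$, where $1/2<\beta<3/4$. Each random split uses a fraction $1/k<1$ of the $n$ observations, in parts much larger than $\log p$. It yields a uniform p-value, which may be any randomized function of the sample means of its selection and testing parts. The average or median of $M=p^{\theta+o(1)}\to\infty$ such p-values is compared with any nonrandom cutoff. We find the exact detection boundary of this class of tests, an explicit curve in three pieces. Below it, every test in the class is asymptotically powerless. Above it, an explicit test is consistent. Thus $p^{o(1)}$ splits give the same boundary as one split, and reaching the full data boundary takes $p^{(2\beta-1)\log k+o(1)}$ splits. The conservative cutoffs of Romano and DiCiccio (2019) do not improve on the single split boundary even when all splits are used.

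KEY WORDS: Data Splitting, Detection Boundary, Hermite Polynomials, P-values, Sparsity, U-statistics.

## 1 Introduction

Data splitting lets a statistician choose a test on one part of a sample and carry it out on another. Cox (1975) studied its efficiency for detecting one nonzero mean among many. Since a single split is arbitrary and wastes information, it is natural to repeat the analysis on many splits and aggregate the p-values, as in Meinshausen et al. (2009).

Romano and DiCiccio (2019) give general rules for this aggregation. When each split uses only $b$ of the $n$ observations, the average p-value is a U-statistic of degree $b$. They exploit this to obtain both finite sample cutoffs and asymptotically exact ones. For a single normal mean, they report that small splits lose no limiting power. Their main motivation, however, is a long vector of means of which few are nonzero. They ask how power depends on the number of splits, and whether better cutoffs would let many splits be used more effectively.

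This paper answers both questions, at the level of detection boundaries, in the model described in the abstract. With the full data, detection is possible when $r>\beta-1/2$ and impossible when $r<\beta-1/2$ (Ingster, 1997; Donoho and Jin, 2004). One subsample of size $n/k$ requires $k$ times as large a value of $r$. We find the curve joining these two values as the number of splits grows. The lower bound covers every selection rule and test statistic based on the means of the two parts of a split, and every nonrandom cutoff. No improvement in these ingredients can move the boundary.

Earlier power comparisons concern particular statistics. Kim and Ramdas (2024) quantify the cost of one split for tests based on quadratic statistics. Guo and Shah (2025) calibrate aggregated statistics by subsampling and show gains over conservative rules. The cost of evaluating a U-statistic on only some subsets is studied by Blom (1976), Ramdas et al. (2015) and Shao et al. (2023). He et al. (2021) show that U-statistics of higher order suit sparser means. We know of no earlier result that optimizes over the statistic and the cutoff for a given number of splits.

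The form of our boundary can be guessed from a second moment calculation, like those for the low-degree likelihood ratio (Kunisky et al., 2019). Such a calculation does not rule out thresholding at an arbitrary cutoff. Indeed, Diakonikolas et al. (2025), who prove lower bounds for thresholded polynomials in non-Gaussian component analysis, find that thresholding can beat the second moment prediction there. Hsieh et al. (2026) obtain lower bounds for symmetric polynomials of degree $O(\log p/\log\log p)$ under added noise. Here the relevant degrees are of order $\log p$, their constants matter, and no symmetry is assumed. We borrow from Kane (2011), O'Donnell et al. (2020) and Kelley and Meka (2022) the idea of controlling a function by its local derivatives. To get the exact exponent, we combine it with a restricted range inequality, of the kind studied by Mhaskar and Saff (1985), applied one coordinate at a time.

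Section 2 describes the model and the tests. Section 3 gives the lower bounds, and Section 4 gives a test that attains them. Section 5 concludes. The Appendix (Sections 6, 7, 8) contains a general stability theorem, the verification of its conditions, and the proofs of the results in the text.

## 2 The Setting and Some Examples

Suppose $X_1,\dots,X_n$ are i.i.d. $N(\mu,I_p)$, and consider $H_0:\mu=0$. All limits are as $p\to\infty$. Throughout, $\beta\in(1/2,3/4)$ and $r>0$ are fixed, and

$$L=\log p,\qquad a=2\beta-1,\qquad s=\lfloor p^{1-\beta}\rfloor,\qquad \lambda=\sqrt{2rL}.$$

For a set $J$ of $s$ coordinates, let $P_J$ be the law of the data $X$ when $\mu_j=\lambda/\sqrt n$ for $j\in J$ and $\mu_j=0$ otherwise. Let $\bar P$ be the average of the $P_J$, and let $P_0$ be the null law.

A split is a pair $S=(S^1,S^2)$ of disjoint subsets of $\{1,\dots,n\}$, of sizes $b_1$ and $b_2$, used for selection and testing respectively. With $b=b_1+b_2$, we assume

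$$b/n\to\gamma\in[0,1),\qquad b_2/L\to\infty,\qquad\text{and either } b_1=0\ \text{ or }\ b_1/L\to\infty. \tag{2.1}$$

There is no other relation between $n$ and $p$. Let

$$V_S=\Big(b_1^{-1/2}\sum_{i\in S^1}X_i,\ \ b_2^{-1/2}\sum_{i\in S^2}X_i\Big),$$

where the first component is omitted if $b_1=0$.

**Procedure 2.1.**

- Choose a measurable function $f=f_p$ with values in $[0,1]$, and a nonrandom cutoff $t=t_p$.
- Independently of the data and of each other, draw uniformly random splits $S_1,\dots,S_M$ and $U(0,1)$ variables $U_1,\dots,U_M$.
- Reject $H_0$ if $T=M^{-1}\sum_{i=1}^M f(V_{S_i},U_i)\le t$.

The corresponding average over all splits is $F(X)=E[f(V_S,U)\mid X]$.

**Example 2.1.** (Average p-value) Use the first component of $V_S$ in any way to select coordinates, weights or a test statistic. Then compute a p-value $\hat p$ from the second component, and take $f=\hat p$. If $\hat p$ is uniform under $H_0$, the null variance of $f$ is $1/12$.

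**Example 2.2.** (Quantiles of p-values) Fix $\pi\in(0,1)$, and reject if the proportion of p-values at most $u=u_p$ is at least $\pi$. This is Procedure 2.1 with $f=I\{\hat p>u\}$ and $t=1-\pi$. The case $\pi=1/2$ is the median rule.

## 3 Limits on the Power of Combining Splits

### 3.1 The Boundary

For $\gamma>0$ and $\theta\ge0$, put $k=1/\gamma$ and $\delta_0=\theta/\log k$. Define

$$r^*(\theta)=\begin{cases}
k(a-\theta)/2, & \delta_0\le a/(1+\log k),\\[2pt]
(\delta_0/2)\exp(a/\delta_0-1), & a/(1+\log k)\le\delta_0\le a,\\[2pt]
a/2, & \delta_0\ge a.
\end{cases}\tag{3.1}$$

This function is continuous in $(\gamma,\theta)$ and tends to infinity as $\gamma\to0$. For $\gamma=0$, set $r^*(\theta)=\infty$.

The proofs use another description. Let $\kappa(\delta)=\delta\log(2er/\delta)$ on $[0,2r]$, with $\kappa(0)=0$, and let

$$\Psi=\max_{0\le\delta\le2r}\{\kappa(\delta)-(\delta\log k-\theta)_+\}.\tag{3.2}$$

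The function $\kappa$ is increasing, and $\kappa(\delta)-\delta\log k$ is concave with its maximum at $2\gamma r$. So the maximum in (3.2) is attained at the point $\delta_1$ of $[2\gamma r,2r]$ nearest to $\delta_0$. According as $\delta_0$ lies below, in, or above that interval, $\Psi$ equals $\theta+2\gamma r$, $\kappa(\delta_0)$, or $2r$. Thus $\Psi$ is strictly increasing in $r$, and substitution shows that $\Psi=a$ at $r=r^*(\theta)$.

Informally, a Hermite polynomial of degree $d=\delta L$, summed over the coordinates of $\sqrt n\bar X$, has squared signal to noise ratio $p^{\kappa(\delta)-a+o(1)}$. Averaging over subsamples shrinks such a component by $\gamma^{d/2}$, while the Monte Carlo error is of order $M^{-1/2}$. The second term in (3.2) is the resulting loss.

### 3.2 Arbitrary Cutoffs

**Theorem 3.1.** *Assume (2.1), $M\to\infty$, and $M\le p^{\theta+o(1)}$ for a fixed $\theta\ge0$. Suppose either that the null variance of $f(V_S,U)$ is bounded away from zero, or that the test is a quantile rule as in Example 2.2. If $r<r^*(\theta)$, then for every sequence of cutoffs,*

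$$\bar P\{\text{reject}\}-P_0\{\text{reject}\}\to0 .$$

**Corollary 3.1.** *Under the assumptions on the splits and the test in Theorem 3.1, average power minus size tends to zero in each of the following cases.*

*(i) $\gamma>0$, $M=p^{o(1)}$, and $r<k(\beta-1/2)$, which is the boundary for a single subsample of size $b$.*

*(ii) $\gamma>0$, $\theta<(2\beta-1)\log k$, and $r$ is close enough to the full data boundary $\beta-1/2$.*

*(iii) $b/n\to0$, $M$ is bounded by a fixed power of $p$, and $r$ is any constant.*

**Remark 3.1.** The limit theory behind Procedures 4.2–4.4 of Romano and DiCiccio (2019) assumes $b^2/n\to0$. Part (iii) therefore applies to their known variance versions, for splits and p-values of the kind considered here. Under $H_0$, taking $M$ much larger than $n$ suffices for that theory. Against sparse alternatives, no polynomial number of splits gives nontrivial power at any constant multiple of the optimal signal strength.

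### 3.3 Conservative Cutoffs

Procedures 3.1–3.4 of Romano and DiCiccio (2019) use four rules at level $\alpha$:

- Reject if the proportion of p-values at most $\pi\alpha$ is at least $\pi$.
- Reject if the average p-value is at most $\alpha/2$.
- Reject if the average p-value is at most $u_0=1/2-\{\log(1/\alpha)/(2\lfloor n/b\rfloor)\}^{1/2}$.
- Reject if the median p-value is at most $u_0$.

For these rules, no number of splits improves the boundary.

**Theorem 3.2.** *Assume (2.1) with $\gamma>0$, and fix $\alpha,\pi\in(0,1)$. Let $\hat p$ be a function of $(V_S,U)$ with $P_0\{\hat p\le u\}\le u$ for all $u\ge0$. Apply any of the four rules to all splits, or to $M\to\infty$ random splits with no restriction on the growth of $M$. If $r<k(\beta-1/2)$, then $\limsup\bar P\{\text{reject}\}\le\alpha$.*

## 4 A Method of Combining Splits That Attains the Boundary

The boundary is attained with no selection step, so take $b_1=0$. If $r>ka/2$, one split suffices. Suppose then that $r^*(\theta)<r\le ka/2$. We show in Section 8 that one can choose $\delta$ and $\epsilon>0$ with

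$$2\gamma r<\delta<\min(2r,1/2),\qquad \kappa(\delta)>a,\qquad \kappa(\delta)-\delta\log k+\theta>a+2\epsilon.\tag{4.1}$$

Let $\varphi$ be the standard normal density and $h_0,h_1,\dots$ its orthonormal Hermite polynomials. Take an odd integer $d=\delta L+O(1)$ and define

$$\Gamma=\Big(\int_{|y|\le\sqrt{2L}}h_ih_l\,\varphi\Big)_{0\le i,l\le d},\qquad g(y)=I\{|y|\le\sqrt{2L}\}\sum_{i=0}^d(\Gamma^{-1})_{di}\,h_i(y).$$

Thus $g$ is a truncated version of $h_d$ that remains exactly orthogonal to all polynomials of lower degree.

**Procedure 4.1.**

- For each of $M$ random splits, compute $R_S=p^{-1/2}\sum_{j=1}^p g(V_{S,j})$. Let $\tilde R_S$ be the nearest point to $R_S$ in $[-B,B]$, where $B=p^\epsilon$.
- With probability $1/2+\tilde R_S/(2B)$, draw $\hat p$ uniformly from $[0,1/2]$. Otherwise, draw it uniformly from $[1/2,1]$.
- Reject $H_0$ if the average (or median) of the $M$ p-values is at most the cutoff given in Section 8.

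**Theorem 4.1.** *Assume (2.1) with $\gamma>0$ and $b_1=0$, and let $M\ge p^{\theta-o(1)}$. If $r>r^*(\theta)$, there is a p-value $\hat p(V_S,U)$, exactly uniform under $H_0$, with the following property. For both the average and the median of the $M$ p-values, there are nonrandom cutoffs such that*

$$P_0\{\text{reject}\}\to0\qquad\text{and}\qquad\min_JP_J\{\text{reject}\}\to1 .$$

*When $r\le ka/2$, the p-value in Procedure 4.1 has this property.*

**Remark 4.1.** Take $\beta=0.7$ and half samples. One split needs $r>0.4$, and the full data need $r>0.2$. The boundary $r^*$ falls linearly until $\theta\approx0.164$, and it reaches $0.2$ at $\theta\approx0.277$. With subsamples of size $n/10$, reaching $0.2$ takes about $p^{0.92}$ splits.

## 5 Conclusion and Further Questions

For moderately sparse normal means and splits of the kind in Section 2, averaging over subsamples can recover the full data boundary. Doing so requires both a polynomial number of splits and a cutoff less conservative than those of Section 3.3. The exact trade-off is (3.1). Some questions are not settled here:

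- What is the boundary for $\beta\ge3/4$? Both of our proofs use $\beta<3/4$.
- Can one do better with p-values that use more of a split than its two means, with data dependent cutoffs, or with the minimum p-value?
- Procedure 4.1 is randomized and is tuned to $(\beta,r,\theta)$. Is there a nonrandomized, adaptive procedure with the same boundary?

## 6 Appendix A: A General Stability Theorem

Call a sequence *negligible* if it is $O(p^{-K})$ for every $K$. Let $G$ be a real or Hilbert space valued function of a standard normal vector. We write $\|G\|_2$ for its $L^2$ norm and $G_{\ge d}$ for the part of its Hermite expansion of total degree at least $d$. The notations $G_{>d}$ and $G_{\le d}$ are analogous.

### 6.1 Three Normal Inequalities

**Lemma 6.1.** *Let $Y\sim N(0,1)$.*

*(i) If $Q$ is a Hilbert space valued polynomial of degree at most $d$, then for $A>0$ and integers $i\ge1$,*

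$$E[\|Q(Y)\|^2;\,|Y|>A]\le\{4(d+i)/A^2\}^i\,\|Q\|_2^2 .$$

*(ii) Let $P'$ and $P''$ be normal laws with identity covariance and means at distance $w$. For $1\le q<2$,*

$$\|G\|_{L^q(P')}\le e^{w^2/(2(2-q))}\|G\|_{L^2(P'')} .$$

*(iii) $Eh_i(Y+\nu)^2$ is nondecreasing in $\nu\ge0$. For $0<x<1$ and $u>0$,*

$$Eh_i(Y+(1-x)u)^2\le(1-x)^{-1}x^{-i}e^{x(1-x)u^2}.$$

*Moreover, for $1\le i\le u^2$,*

$$\{E|h_i(Y+u)|\}^2\le e(1+u^2)(eu^2/i)^i.\tag{6.1}$$

PROOF. The recursion $yh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$ gives $\|yQ\|_2\le2\sqrt{d+1}\,\|Q\|_2$. Iterating and applying Markov's inequality proves (i). Part (ii) is Hölder's inequality applied to $\|G\|^q\,dP'/dP''$.

For (iii), the Hermite addition formula gives $Eh_i(Y+\nu)^2=\sum_l\binom il\nu^{2l}/l!$. Hence

$$\sum_ix^iEh_i(Y+\nu)^2=(1-x)^{-1}\exp\{\nu^2x/(1-x)\},$$

and the first two claims follow. Part (ii), with $q=1$ and $w=xu$, now bounds the left side of (6.1) by $(1-x)^{-1}x^{-i}e^{xu^2}$. Take $x=i/(1+u^2)$. ■

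### 6.2 Shifting One Coordinate

For the rest of this section, fix $\gamma\in(0,1)$, $\theta>0$ and $r<r^*(\theta)$, so that $\Psi<a$. Put $\eta=p^{-\theta/2}$. Let $e_1,\dots,e_p$ be orthonormal vectors in $\mathbb R^N$, and let $\partial_j$ denote differentiation along $e_j$. Fix a negligible sequence $\varepsilon_p$. We consider functions $G$ on $\mathbb R^N$ satisfying

$$\|G_{\ge d}\|_2^2\le\gamma^d+\varepsilon_p\qquad\text{for all } d\ge1.\tag{6.2}$$

**Lemma 6.2.** *There is a constant $c_0>0$, depending only on $(\beta,r,\theta,\gamma)$, for which the following holds. Let $Y$ be standard normal in $\mathbb R^N$. Let $H$ be a bounded $C^1$ map into a finite dimensional Hilbert space that satisfies (6.2), $\|H\|\ge\eta$, and*

$$\sum_{j=1}^pE\frac{\|\partial_jH(Y)\|^2}{\|H(Y)\|^2}\le\Lambda$$

*for some $\Lambda\ge1$. If $\lambda'\ge\lambda$ and $\lambda'^2=\lambda^2+o(1)$, then, uniformly in $H$ and $N$,*

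$$\sum_{j=1}^pE\min\Big\{1,\frac{\|H(Y+\lambda'e_j)-H(Y)\|}{\|H(Y)\|}\Big\}\le\Lambda\,p^{\beta-c_0+o(1)}.\tag{6.3}$$

PROOF. Take the $e_j$ as coordinate axes. Fix $j$ and all coordinates but the $j$th, and write $H$ as a function $\psi=\sum_d\psi_dh_d$ of that coordinate. With $Y_j\sim N(0,1)$, put

$$w=\frac{\|\psi'\|}{\|\psi\|},\qquad\tau=Ew(Y_j)^2,\qquad\Delta=E\min\Big\{1,\frac{\|\psi(Y_j+\lambda')-\psi(Y_j)\|}{\|\psi(Y_j)\|}\Big\}.$$

Below, $\sum_jE$ means averaging over the fixed coordinates and summing over $j$. Thus $\sum_jE\tau\le\Lambda$, and we must bound $\sum_jE\Delta$.

If $W$ is the integral of $w$ between $y$ and $y'$, then $\log\|\psi\|$ changes by at most $W$ between these points, and $\|\psi(y')-\psi(y)\|\le(e^W-1)\|\psi(y)\|$. Since $\min(1,e^W-1)\le2W$, Lemma 6.1(ii) gives

$$\Delta\le2\int_0^{\lambda'}Ew(Y_j+u)\,du\le p^{r+o(1)}\sqrt\tau.\tag{6.4}$$

If $\delta_0\ge2r$, then $2r=\Psi<a$. In that case (6.4) and Cauchy–Schwarz bound (6.3) by $\Lambda p^{1/2+r+o(1)}$, and $1/2+r<\beta$. So assume from now on that $\delta_0<2r$, which implies $\kappa(\delta_0)\le\Psi<a$.

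*Step 1: Choice of an interval.* There is a number $\xi$ with

$$\max(2\delta_0,1-\beta)<\xi<\max(\beta,2\beta-2r).\tag{6.5}$$

This is clear if $2\delta_0<\beta$. Otherwise, write $2r=\delta_0e^v$ with $v>0$. Then $\delta_0(1+v)=\kappa(\delta_0)<a$, so $1+v<2a/\beta<4/3$. Using $e^v\le1+3v$,

$$\delta_0+r=\delta_0(1+e^v/2)\le\tfrac32\delta_0(1+v)<\tfrac32a<\beta .$$

Hence $2\delta_0<2\beta-2r$, and (6.5) can again be met. Set

$$A=\sqrt{2\xi L},\qquad\mathcal I=[-A,A],\qquad\tau_0=\varphi(A)/(2A)=p^{-\xi+o(1)},\qquad D=\delta_0L .$$

Note that $\gamma^D=\eta^2$.

*Step 2: The case $\tau>\tau_0$.* Here $\Delta\le1\le\tau/\tau_0$, and (6.4) gives $\Delta\le p^{r+o(1)}\tau/\sqrt{\tau_0}$. The total contribution of this case to (6.3) is therefore at most $\Lambda p^{\min(\xi,\,r+\xi/2)+o(1)}$.

*Step 3: The case $\tau\le\tau_0$.* By Cauchy–Schwarz, $\int_{\mathcal I}w\le1$. So $\chi=\psi/\|\psi(0)\|$ satisfies $e^{-1}\le\|\chi\|\le e$ on $\mathcal I$, and $\int_{\mathcal I}\|\chi'\|^2\varphi\le e^2\tau$.

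The standard normal law conditioned on an interval satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). Hence there is a constant vector $c$ with $\int_{\mathcal I}\|\chi-c\|^2\varphi\le e^2\tau$. The polynomial $Q=\chi_{\le D}-c$ then satisfies

$$\int_{\mathcal I}\|Q\|^2\varphi\le2e^2\tau+2\|\chi_{>D}\|_2^2 .$$

Since $4(D+1)/A^2\to2\delta_0/\xi<1$, Lemma 6.1(i) shows that $\mathcal I$ carries a fixed fraction of $\|Q\|_2^2$. As $\|\psi(0)\|\ge\eta$, we obtain

$$\sum_{1\le d\le D}\|\chi_d\|^2\le C\omega^2,\qquad\text{where }\ \omega^2=\tau+\eta^{-2}\|\psi_{>D}\|_2^2 .$$

Now

$$\Delta\le P\{Y_j\notin\mathcal I\}+e\,E\|\chi(Y_j+\lambda')-\chi(Y_j)\| .$$

Expand $\chi$ in Hermite polynomials. For $1\le d\le\lambda^2$, (6.1) gives $E|h_d(Y_j+\lambda')-h_d(Y_j)|\le p^{\kappa(d/L)/2+o(1)}$, uniformly in $d$. For the remaining degrees, use Lemma 6.1(ii). The result is

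$$\Delta\le2p^{-\xi}+p^{o(1)}\Big\{p^{\kappa(\delta_0)/2}\omega+\frac1\eta\sum_{D<d\le\lambda^2}p^{\kappa(d/L)/2}\|\psi_d\|+\frac{p^r}{\eta}\|\psi_{>\lambda^2}\|_2\Big\}.\tag{6.6}$$

*Step 4: Summation over coordinates.* Let $1\le d\le\lambda^2+1$. A Hermite coefficient of $H$ of total degree $i$ contributes to $\sum_jE\|\psi_{\ge d}\|_2^2$ only if $i\ge d$, and then at most $\min(i,p)$ times. Separating $i\le L^2$ from $i>L^2$ and using (6.2),

$$\sum_jE\|\psi_{\ge d}\|_2^2\le L^2(\gamma^d+\varepsilon_p)+p(\gamma^{L^2}+\varepsilon_p)\le2L^2\gamma^d$$

for large $p$. In particular, $\sum_jE\omega^2\le\Lambda+2L^2$.

Apply Cauchy–Schwarz over $j$ to each term in the braces in (6.6). The first contributes at most $\Lambda p^{(1+\kappa(\delta_0))/2+o(1)}$. The term of degree $d=\delta L$ contributes at most

$$p^{(1+\kappa(\delta)+\theta-\delta\log k)/2+o(1)} .$$

The last term obeys the same bound with $\delta=2r$, because $\kappa(2r)=2r$. By (3.2), all these exponents are at most $(1+\Psi)/2+o(1)$. Altogether,

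$$\sum_jE\Delta\le\Lambda p^{o(1)}\big\{p^{\min(\xi,\,r+\xi/2)}+p^{1-\xi}+p^{(1+\Psi)/2}\big\}.$$

Each exponent is less than $\beta$, by (6.5) and $\Psi<a$. ■

### 6.3 Shifting a Sparse Set of Coordinates

Write $e_J=\sum_{j\in J}e_j$. The next result says that the signal moves a statistic by much less than its distance from any fixed cutoff, once that distance is increased by $\eta$.

**Theorem 6.1.** *Let $F:\mathbb R^N\to[0,1]$ be measurable, and suppose $F(\cdot+\lambda e_{J_0})$ satisfies (6.2) for every $J_0\subset\{1,\dots,p\}$. Let $Z$ be standard normal, and let $J$ be an independent, uniformly chosen set of size $s$. Then, for every nonrandom sequence $t\in[0,1]$,*

$$F(Z+\lambda e_J)-F(Z)=o_P\big(|F(Z)-t|+\eta\big).$$

PROOF. Put $\sigma=p^{-c_0/4}$, $\bar\sigma=(1-\sigma^2)^{1/2}$ and $\lambda'=\lambda/\bar\sigma$. Fix an integer $m\ge1$, not depending on $p$, with $\sigma^{2m}\le\eta^2$. Write $Z=\bar\sigma Y+\sigma G$ with $Y$ and $G$ independent standard normal vectors.

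For fixed $y$, expand in Hermite polynomials of $G$:

$$F(\bar\sigma y+\sigma G)-t=\sum_{i\ge0}Q_i(y;G),$$

where $Q_i$ is the component of degree $i$. Define

$$H(y)=\big(\eta,\ Q_0(y;\cdot),\dots,Q_m(y;\cdot)\big),$$

using the $L^2$ norm on each $Q_i$. Then $H$ is bounded and smooth, and $\|H\|\ge\eta$.

We check that $H(\cdot+\lambda'e_{J_0})$ meets the other conditions of Lemma 6.2, for every $J_0$. It inherits (6.2) from $F(\cdot+\lambda e_{J_0})$, because degree in $Y$ is at most total degree in $(Y,G)$.

Next, a Hermite component of degree $d$ in $Z$ places the fraction $\binom di\sigma^{2i}\bar\sigma^{2(d-i)}$ of its squared norm on degree $i$ in $G$. These fractions sum over $i>m$ to at most $(d\sigma^2)^{m+1}$. Separating $d\le L^2$ from $d>L^2$,

$$E\sum_{i>m}\|Q_i(Y+\lambda'e_{J_0};\cdot)\|_2^2\le(L^2\sigma^2)^{m+1}+\gamma^{L^2}+\varepsilon_p=o(\eta^2).\tag{6.7}$$

Finally, Gaussian integration by parts gives $\nabla_yQ_i=(\bar\sigma/\sigma)\nabla_GQ_{i+1}$. Since $\|\nabla_GQ_{i+1}\|_2^2=(i+1)\|Q_{i+1}\|_2^2$,

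$$\sum_j\|\partial_jH\|^2\le(m+1)\sigma^{-2}\big(\|H\|^2+\|Q_{m+1}\|_2^2\big).$$

By (6.7), Lemma 6.2 therefore applies with $\Lambda=2(m+1)\sigma^{-2}=O(p^{c_0/2})$.

List $J$ in random order as $j_1,\dots,j_s$, and put $H^{(l)}=H(Y+\lambda'e_{j_1}+\dots+\lambda'e_{j_l})$. Given its predecessors, $j_l$ is uniform on at least $p-s$ coordinates. Hence

$$E\sum_{l=1}^s\min\Big\{1,\frac{\|H^{(l)}-H^{(l-1)}\|}{\|H^{(l-1)}\|}\Big\}\le\frac s{p-s}\,\Lambda p^{\beta-c_0+o(1)}\to0 .$$

If the sum inside the expectation equals $v<1$, then $\|H^{(s)}-H^{(0)}\|\le(e^v-1)\|H^{(0)}\|$. So $\|H^{(s)}-H^{(0)}\|=o_P(\|H^{(0)}\|)$.

Let $Q=\sum_{i\le m}Q_i$. By (6.7),

$$F(Z)-t=Q(Y;G)+o_P(\eta),\qquad F(Z+\lambda e_J)-t=Q(Y+\lambda'e_J;G)+o_P(\eta).$$

Chebyshev's inequality, conditional on $(Y,J)$, now gives

$$F(Z+\lambda e_J)-F(Z)=o_P(\|H^{(0)}\|).$$

By Carbery and Wright (2001), a nonzero real polynomial $Q$ of degree at most $m$ satisfies $P\{|Q(G)|\le v\|Q\|_2\}\le Cmv^{1/m}$, with $C$ absolute. As $m$ is fixed, applying this conditionally on $Y$ gives

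$$\|H^{(0)}\|=O_P(|Q(Y;G)|+\eta)=O_P(|F(Z)-t|+\eta).\qquad■$$

## 7 Appendix B: Verification of Conditions for Split Averages

Assume (2.1). For independent random splits $S$ and $\tilde S$, let $\mathsf C$ be the matrix with entries $|S^u\cap\tilde S^v|/\sqrt{b_ub_v}$, indexed by the nonempty parts. Let $\rho\le1$ be its operator norm. Given the splits, the cross covariance of $V_S$ and $V_{\tilde S}$ is $\mathsf C\otimes I_p$.

**Lemma 7.1.** *For every $\gamma'\in(\gamma,1)$, the sequence $\varepsilon_p=P\{\rho>\gamma'\}$ is negligible. For every $f$ and $\mu$, the average $F$ over all splits, viewed as a function of $(X_i-\mu)_{i\le n}$, satisfies (6.2) with $\gamma'$ in place of $\gamma$.*

PROOF. The matrix $E\mathsf C=(\sqrt{b_ub_v}/n)_{u,v}$ is positive semidefinite with norm $b/n$. The inequality of Hoeffding (1963) for sampling without replacement gives

$$P\{|\mathsf C_{uv}-E\mathsf C_{uv}|>x\}\le2e^{-2x^2b_u},$$

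which is negligible for fixed $x>0$. This proves the first claim.

For the second, integrate out $U$, and absorb into $f$ the mean of $V_S$, which does not depend on $S$. Let $f_i$ be the Hermite component of degree $i$ of the resulting function. The degree $i$ component of $F$ is $E[f_i(V_S)\mid X]$. The cross covariance acts on degree $i$ through its $i$th tensor power, so this component has squared norm

$$E[f_i(V_S)f_i(V_{\tilde S})]\le E[\rho^i]\,\|f_i\|_2^2 .$$

Summing over $i\ge d$ gives $\|F_{\ge d}\|_2^2\le E\rho^d\le\gamma'^d+\varepsilon_p$. ■

**Lemma 7.2.** *Let $v(X)=\mathrm{Var}(f(V_S,U)\mid X)$. If the null variance of $f(V_S,U)$ is bounded away from zero, then $1/v(X)=O_P(1)$ under $H_0$.*

PROOF. Regard $U$ as a function of one extra standard normal coordinate of $V_S$, drawn afresh for each split. There is a constant $c>0$ such that the sets $\mathcal B_\pm=\{\pm(f-E_0f)\ge c\}$ both have null probability at least $c$. Let $\pi_\pm(X)$ be their conditional probabilities given $X$. Then $v\ge4c^2\pi_+\pi_-$, so it suffices to show that $1/\pi_+$ and $1/\pi_-$ are $O_P(1)$. We treat $\pi_+$, the other case being the same.

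Fix $\gamma'\in(\gamma,1)$ and draw $l\ge2$ splits, with $l$ fixed. By the concentration of $\mathsf C$, with probability tending to one, the joint covariance matrix of $V_{S_1},\dots,V_{S_l}$ given the splits is at least $(1-\gamma')I$. On this event we may represent

$$V_{S_i}=\sqrt{\gamma'}\,W_i+\sqrt{1-\gamma'}\,W_i' .$$

Here each $W_i$ is standard normal, and the $W_i'$ are i.i.d. standard normal and independent of all the $W_i$. Put $\phi(w)=P\{\sqrt{\gamma'}w+\sqrt{1-\gamma'}W_1'\in\mathcal B_+\}$. Hölder's inequality, applied to the probability that all $l$ splits miss $\mathcal B_+$, gives

$$E(1-\pi_+)^l\le E(1-\phi(W_1))^l+o(1).$$

Reverse hypercontractivity (Borell, 1982) states that standard normal vectors $W,V$ with cross covariance $\varrho I$, $0\le\varrho<1$, satisfy

$$P\{W\in\mathcal A,\ V\in\mathcal B\}\ge[P\{W\in\mathcal A\}P\{V\in\mathcal B\}]^{1/(1-\varrho)} .$$

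Take $\mathcal A=\{\phi\le x\}$, $\mathcal B=\mathcal B_+$ and $\varrho=\sqrt{\gamma'}$. The left side is at most $x$, so $P\{\phi(W_1)\le x\}\le x^{1-\varrho}/c$. Thus $E(1-\phi(W_1))^l\to0$ as $l\to\infty$, uniformly in $p$. Since $P\{\pi_+\le1/l\}\le4E(1-\pi_+)^l$, the result follows. ■

## 8 Appendix C: Proofs of Results in the Text

PROOF OF THEOREM 3.1. By the properties of (3.1), we may increase $\theta$ and $\gamma$ slightly while keeping $r<r^*(\theta)$. We may therefore assume $\theta>0$, $M\le p^\theta$, and $\lim b/n<\gamma<1$. We may also assume $t\in[0,1]$.

Identify the data with an $n\times p$ matrix. Let $e_j$ have entries $n^{-1/2}$ in column $j$ and zeros elsewhere. Then $X^0=Z$ has law $P_0$ and $X^1=Z+\lambda e_J$ has law $\bar P$. By Lemma 7.1, Theorem 6.1 applies and gives

$$F(X^1)-F(X^0)=o_P\big(|F(X^0)-t|+M^{-1/2}\big).\tag{8.1}$$

In particular, $F(X^1)-F(X^0)=o_P(1)$. The same holds with $f^2$ in place of $f$, so $v(X^1)-v(X^0)=o_P(1)$.

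Suppose the null variance of $f$ is bounded away from zero. By Lemma 7.2, $1/v(X^0)=O_P(1)$, and hence $v(X^1)/v(X^0)\to1$ in probability. Given the data, $T$ is an average of $M$ i.i.d. variables in $[0,1]$. With $\zeta_i=(t-F(X^i))\sqrt{M/v(X^i)}$, the Berry–Esseen theorem gives

$$|P\{T\le t\mid X^i\}-\Phi(\zeta_i)|\le C\{Mv(X^i)\}^{-1/2}=o_P(1),\qquad i=0,1 .$$

By (8.1), $\zeta_1-\zeta_0=o_P(1+|\zeta_0|)$, so $\Phi(\zeta_1)-\Phi(\zeta_0)=o_P(1)$. Taking expectations proves the claim.

For a quantile rule, pass to a subsequence along which $E_0f$ converges. If the limit is in $(0,1)$, the preceding argument applies. If it is $0$ or $1$, then $F(X^0)$ tends to that limit in probability, and so does $F(X^1)$. Thus $T$ has the same limit under $P_0$ and $\bar P$. This limit differs from $t=1-\pi$, so the two rejection probabilities have the same limit. ■

Corollary 3.1 follows by substitution in (3.1).

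PROOF OF THEOREM 3.2. Since $r<r^*(0)$, we can apply Theorem 6.1 with a small $\theta>0$ and a slightly larger $\gamma$. It gives $F(X^1)-F(X^0)=o_P(1)$ for every $f$. Also $T-F(X)=o_P(1)$ when $M\to\infty$. Each rule has the form $T\le t$, or $F(X)\le t$ when all splits are used. Hence, for every $x>0$,

$$\bar P\{\text{reject}\}\le P_0\{F\le t+x\}+o(1).$$

We bound the probability on the right for small $x$.

For the first rule, Markov's inequality gives the bound $\pi\alpha/(\pi-x)$. For the second, Jensen's inequality gives

$$P_0\{F\le u\}\le E_0(2u-\hat p)_+/u\le2u,\tag{8.2}$$

so the bound is $\alpha+2x$. For the last two, $F$ is a U-statistic of degree $b$ with a kernel in $[0,1]$. The inequality of Hoeffding (1963) for such statistics gives the bound $\exp\{-2\lfloor n/b\rfloor(1/2-u_0-x)^2\}$. Since $\lfloor n/b\rfloor$ is bounded, each of these bounds tends to $\alpha$ as $x\to0$, uniformly in $p$. ■

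PROOF OF THEOREM 4.1. Our tests are symmetric in the coordinates, so it suffices to consider one $J$. Put $\lambda_b=\lambda\sqrt{b/n}$, the mean of $V_{S,j}$ for $j\in J$.

First suppose $\gamma r>a/2$. Choose $r_1$ with $a/2<r_1<\min(\gamma r,1/4)$, and count the coordinates of $V_S$ that exceed $2\sqrt{2r_1L}$. The null standard deviation of this count is $p^{1/2-2r_1+o(1)}\to\infty$. Under $P_J$, its mean increases by at least $p^{1-\beta-r_1+o(1)}$, which is of larger order, and its variance increases by no more than its mean does. By Chebyshev's inequality, its randomized p-value satisfies $E_J\hat p\to0$.

Use the cutoff $(E_J\hat p)^{1/2}$. The power of both the average and the median tends to one by Markov's inequality. Their sizes are at most twice the cutoff, by the argument in (8.2) and by Markov's inequality respectively.

Now suppose $\gamma r\le a/2$ and $\Psi>a$.

*Step 1: Choice of degree.* The maximizer $\delta_1\in[2\gamma r,2r]$ in (3.2) satisfies

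$$\kappa(\delta_1)>a,\qquad\kappa(\delta_1)-\delta_1\log k+\theta>a .$$

Let $\delta_*<\delta_1$ solve $\kappa(\delta_*)=a$. Since $\kappa(\delta)\ge\delta$, we have $\delta_*\le a$. Thus $\delta_2=\max(\delta_*,2\gamma r)$ satisfies $\delta_2\le\delta_1$, $\delta_2<2r$ and $\delta_2\le a<1/2$. The function $\kappa(\delta)-\delta\log k$ is nonincreasing on $[2\gamma r,2r]$. So (4.1) holds for $\delta$ slightly larger than $\delta_2$ and for small $\epsilon$.

*Step 2: Properties of $g$.* Apply Lemma 6.1(i) with $A^2=2L$ and $i=\lfloor\sqrt L\rfloor$. Since $4d/A^2\to2\delta<1$, the matrix $\Gamma$ tends to the identity in operator norm. By construction,

$$g=h_d+\sum_{i>d}g_ih_i,\qquad\sum_{i>d}g_i^2=(\Gamma^{-1})_{dd}-1\to0 .$$

The function $g$ is odd. Cramér's inequality $|h_i(y)|\le2e^{y^2/4}$ gives $\sup|g|\le C\sqrt{pL}$.

Let $Y\sim N(0,1)$, and put $g_d=1$. Because $\lambda_b^2/d\to2\gamma r/\delta<1$, the numbers $\lambda_b^i/\sqrt{i!}$ decrease geometrically for $i\ge d$. Therefore

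$$m_p:=Eg(Y+\lambda_b)=\sum_{i\ge d}g_i\frac{\lambda_b^i}{\sqrt{i!}}=(1+o(1))\frac{\lambda_b^d}{\sqrt{d!}}=p^{(\kappa(\delta)-\delta\log k)/2+o(1)}.$$

By Lemma 6.1(ii),

$$sp^{-1/2}E|g(Y+\lambda_b)|\le p^{\gamma r-a/2+o(1)}\le p^{o(1)} .$$

So, under both $P_0$ and $P_J$, $R_S$ is a sum of independent terms bounded by $C\sqrt L$, with absolute mean and variance at most $p^{o(1)}$. Bernstein's inequality shows that $P\{|R_S|>B\}$ is negligible. As $|R_S|\le p^{1+o(1)}$, so is $E|R_S-\tilde R_S|$.

*Step 3: The average over all splits.* Write $\bar R=E[R_S\mid X]=p^{-1/2}\sum_j\bar g_j$, where $\bar g_j=E[g(V_{S,j})\mid X]$. The $\bar g_j$ are independent. A coordinate with mean zero has $E\bar g_j=0$ and, by Lemma 7.1,

$$E\bar g_j^2\le\|g\|_2^2\,E\rho^d\le\gamma^dp^{o(1)}.\tag{8.3}$$

For $j\in J$, we have $E\bar g_j=m_p$, and we need a law of large numbers. Put $x=\delta/(2r)\in(\gamma,1)$ and $\nu=(1-x)\lambda$. Let $E_\nu$ denote expectation when column $j$ has mean $\nu/\sqrt n$ instead. If $c_i$ are the Hermite coefficients of $g(\cdot+\nu\sqrt{b/n})$, then $E_\nu\bar g_j^2=E\sum_i\rho^ic_i^2$.

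Fix $\gamma'\in(\gamma,x)$. By Lemma 7.1, the last expression is at most $\sum_i\gamma'^ic_i^2$ plus a negligible term. Mehler's formula gives

$$\sum_i\gamma'^ic_i^2=E\Big\{\sum_{i\ge d}g_i\gamma'^{\,i/2}h_i(Y+\nu')\Big\}^2,\qquad\nu'=\nu\sqrt{b/(n\gamma')}\le\nu .$$

By Minkowski's inequality and Lemma 6.1(iii), this is at most $C(\gamma'/x)^de^{x(1-x)\lambda^2}$. Since $\gamma'$ can be arbitrarily close to $\gamma$,

$$E_\nu\bar g_j^2\le p^{o(1)}(\gamma/x)^de^{x(1-x)\lambda^2}=p^{o(1)}m_p^2\,e^{-x^2\lambda^2}.$$

Return to the true mean by Lemma 6.1(ii), with $w=x\lambda$. Using $x^2\lambda^2\le\delta L$, we obtain, for fixed $1<q<2$,

$$(E_J|\bar g_j|^q)^{1/q}\le m_p\,p^{\delta(q-1)/(2(2-q))+o(1)} .$$

Independent centered variables satisfy $E|\sum Y_j|^q\le2\sum E|Y_j|^q$ (von Bahr and Esseen, 1965). Hence the $L^q$ norm of $(sm_p)^{-1}\sum_{j\in J}(\bar g_j-m_p)$ is at most

$$p^{-(q-1)\{(1-\beta)/q-\delta/(2(2-q))\}+o(1)} .$$

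This tends to zero for $q$ near one, because $\delta/2<1/4<1-\beta$.

Define

$$\Delta_p=sm_p/\sqrt p=p^{(\kappa(\delta)-\delta\log k-a)/2+o(1)} .$$

Since $\kappa(\delta)>a$, (8.3) shows that the zero mean coordinates contribute $o_P(\Delta_p)$ to $\bar R$. Thus $\bar R/\Delta_p$ tends in probability to $0$ under $P_0$ and to $1$ under $P_J$. By Step 2, the same is true of $E[\tilde R_S\mid X]/\Delta_p$.

*Step 4: The tests.* Under $H_0$, $\tilde R_S$ is symmetric about zero, so $\hat p$ is exactly uniform. For $0\le u\le1/2$,

$$E[\hat p\mid V_S]=\frac12-\frac{\tilde R_S}{4B},\qquad P\{\hat p\le u\mid V_S\}=u\Big(1+\frac{\tilde R_S}B\Big).$$

Put $\omega_p=\Delta_p/B$. Step 2 gives $\omega_p\to0$, and (4.1) gives $\omega_p\sqrt M\to\infty$. So the error from using $M$ random splits is $O_P(M^{-1/2})=o_P(\omega_p)$.

Up to terms that are $o_P(\omega_p)$, the average p-value equals $1/2$ under $P_0$ and $1/2-\omega_p/4$ under $P_J$. The cutoff $1/2-\omega_p/8$ therefore works for the average.

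For the median, take $u=1/2-\omega_p/4$. To the same accuracy, the proportion of p-values at most $u$ equals $1/2-\omega_p/4$ under $P_0$ and $1/2+\omega_p/4$ under $P_J$. So the cutoff $u$ works for the median. ■
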